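# A Short Proof of the Stability of Augmented System Factorizations for Nondegenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented systems solved by primal-dual interior-point methods become arbitrarily ill conditioned near a solution. S. J. Wright showed that, for a nondegenerate linear program and under standard assumptions on the iterates, the Bunch-Kaufman, Bunch-Parlett, and a slightly modified sparse Bunch-Parlett factorization still yield accurate search directions, along which nearly full steps can be taken. We give a short, self-contained proof of this theorem. One argument handles all three factorizations, and its rounding error analysis uses no property of the matrix except symmetry and a bound on the off-diagonal entries. As in the original theorem, the constants may depend on the dimension.

## 1 Introduction

We consider the accuracy of interior-point search directions that are computed by factoring the symmetric indefinite *augmented system*. As the duality measure $\mu$ tends to zero, some diagonal entries of this system grow like $1/\mu$. A normwise analysis with unit roundoff $\mathbf u$ then allows backward errors of size $\mathbf u/\mu$ in every entry, which would eventually ruin the direction.

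Wright [11] proved that this does not happen when the linear program is nondegenerate and the iterates satisfy Assumption 1 below. For three pivoting rules, the large backward errors stay on the large diagonal entries. Consequently, the error in each component of the step in $(x,s)$ is $O(\mathbf u)$ relative to the same component of the iterate. If the centering parameter is at most $1/2$, the maximum step length is $1-O(\mu+\mathbf u)$. This result consists of Theorems 6.6, 7.2, and 8.2 of [11], together with Theorems 5.1 and 5.2 and Corollary 5.3. We prove all of it, and state it in full as Theorem 9.1.

The original proof classifies the pivots that each rule can select. It then shows that each type of pivot preserves the block structure of the matrix and the conditioning of its basis block. Our proof needs neither step. It has three ingredients.

1. All three rules choose pivots for which, after a diagonal scaling, the pivot block, its inverse, and the columns below it are bounded. This follows directly from the pivot tests whenever the off-diagonal entries are bounded.
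2. Such a pivot changes the remaining matrix by a bounded amount. One short induction then gives the backward error of the factorization and the substitutions together.
3. Scaling the large columns makes the augmented matrix well conditioned and its backward error $O(\mathbf u)$. This gives the forward error and also rules out breakdown.

The scalings are used only in the analysis; the algorithms are those of [11]. We do not rederive the descriptions of the pivot sequence that serve as lemmas there.

The closest work after [11] is by Higham [8] and Wright [12]. Higham bounded the backward error of diagonal pivoting in terms of $|L||D||L^T|$, and estimated this product entry by entry for the Bunch-Kaufman rule. Fang [5] gave another proof of the componentwise bound. Wright [12, Section 6] used Higham's theorem to treat the augmented systems of nonlinear programming, including degenerate ones. That is the shortest earlier route we know, but it rests on the analysis in [8]. Here Lemma 6.1 and Theorem 6.2 replace both that analysis and the tracking of large entries through the factors.

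Several ideas are borrowed. The form of the backward error, the method for $2\times2$ systems, and the use of the factor $2$ in the sparse pivot test all come from [11]. That Bunch-Kaufman multipliers can be large while the relevant products stay bounded is the point of [8]; see also Ashcraft, Grimes, and Lewis [1]. That large diagonal entries are harmless under suitably structured perturbations goes back to Ponceleón [10] and to Forsgren, Gill, and Shinnerl [6], and Lemma 5.1 is an instance of this principle. Our contribution is the common pivot condition of Section 6 and the short proof that it permits.

## 2 Interior-Point Methods

For a fixed $m\times n$ matrix $A$ and fixed vectors $b$ and $c$, the primal and dual problems are

$$
\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda : A^T\lambda+s=c,\ s\ge0\}. \tag{1}
$$

At an iterate $(\lambda,x,s)$ with $(x,s)>0$, put $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $e=(1,\dots,1)^T$, and

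$$
\mu=x^Ts/n,\qquad r_b=Ax-b,\qquad r_c=A^T\lambda+s-c.
$$

The search direction with centering parameter $\sigma\in[0,1]$ solves

$$
A\Delta x=-r_b,\qquad A^T\Delta\lambda+\Delta s=-r_c,\qquad S\Delta x+X\Delta s=-XSe+\sigma\mu e. \tag{2}
$$

It is computed from the equivalent equations

$$
\begin{bmatrix}0&A\\ A^T&-X^{-1}S\end{bmatrix}
\begin{bmatrix}\Delta\lambda\\ \Delta x\end{bmatrix}
=\begin{bmatrix}-r_b\\ -r_c+s-\sigma\mu X^{-1}e\end{bmatrix}, \tag{3a}
$$

$$
\Delta s=-s+\sigma\mu X^{-1}e-X^{-1}S\Delta x. \tag{3b}
$$

We use the conventions of [11]. Each arithmetic operation has relative error at most $\mathbf u$, and pivot tests are read as exact inequalities between stored entries. The constants in $O(\cdot)$ may depend on the dimensions, the pivoting parameter $\delta$, the data $(A,b,c)$, and the constants in the hypotheses. They never depend on $\mu$ or $\mathbf u$. The notation $\xi=\Omega(\eta)$ means that both $\xi=O(\eta)$ and $\eta=O(\xi)$. **Throughout, $\mu$ and $\mathbf u$ are sufficiently small**, but no relation between them is assumed. Absolute values and inequalities of matrices are entrywise.

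A tilde denotes an entrywise relative perturbation:

$$
|\tilde M-M|\le O(\mathbf u)\,|M|. \tag{4}
$$

The perturbation need not be symmetric and may differ at each occurrence. Our estimates for products of such matrices hold for all choices of the factors. A statement such as $M'=\tilde M+O(\mathbf u)$, or $\tilde M\hat y=g$ for a computed vector $\hat y$, asserts that a suitable $\tilde M$ exists.

We use two textbook facts. First, substitution in a nonsingular triangular system $Ly=g$ gives a computed solution with $\tilde L\hat y=g$ [9, Theorem 8.5]. Second, if $M^{-1}=O(1)$ and $\epsilon$ is small, then every matrix $M+O(\epsilon)$ is nonsingular, and

$$
(M+O(\epsilon))^{-1}=M^{-1}+O(\epsilon). \tag{5}
$$

## 3 Definitions and Assumptions

Suppose that both problems in (1) are feasible. Let $\mathcal B$ be the set of indices $i$ such that $s_i=0$ at every solution, and let $\mathcal N$ be its complement. The corresponding column submatrices of $A$ are $B$ and $N$, and the same letters label subvectors. The program is *nondegenerate* if its primal-dual solution is unique and $|\mathcal B|=m$. As in [11], $B$ is then taken to be well conditioned. We use only that $B$ is square with $B^{-1}=O(1)$.

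The hypothesis on the iterates is also that of [11], where algorithms satisfying it are discussed.

**Assumption 1.** *The residuals $r_b$ and $r_c$ are $O(\mu)$, and*

$$
x_i=\Omega(1),\quad s_i=\Omega(\mu)\quad(i\in\mathcal B);\qquad
x_i=\Omega(\mu),\quad s_i=\Omega(1)\quad(i\in\mathcal N). \tag{6}
$$

## 4 Exact and Approximate Search Directions

Let $\alpha^*$ be the largest number in $[0,1]$ such that, for $\alpha\in[0,\alpha^*]$, the vectors $x+\alpha\Delta x$ and $s+\alpha\Delta s$ are nonnegative and their inner product is decreasing. Define $\hat\alpha^*$ in the same way for an approximate direction $(\widehat{\Delta x},\widehat{\Delta s})$. We first identify an accuracy that suffices for a long step.

**Theorem 4.1.** *Suppose that Assumption 1 holds, that $\sigma\in[0,1/2]$, and that*

$$
(\Delta x,\Delta s)=O(\mu),\qquad
X^{-1}(\widehat{\Delta x}-\Delta x)=O(\mathbf u),\qquad
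S^{-1}(\widehat{\Delta s}-\Delta s)=O(\mathbf u). \tag{7}
$$

*Then*

$$
1-\alpha^*=O(\mu),\qquad \hat\alpha^*=\alpha^*+O(\mathbf u), \tag{8}
$$

$$
(x+\hat\alpha^*\widehat{\Delta x})^T(s+\hat\alpha^*\widehat{\Delta s})/n=\sigma\mu+O(\mu(\mu+\mathbf u)). \tag{9}
$$

*Proof.* Put $p=X^{-1}\Delta x$ and $q=S^{-1}\Delta s$. Their approximate counterparts are $\hat p=p+O(\mathbf u)$ and $\hat q=q+O(\mathbf u)$. By (2),

$$
p_i+q_i=-1+\frac{\sigma\mu}{x_is_i}. \tag{10}
$$

By (6) and (7), one of $p_i,q_i$ is $O(\mu)$. By (10), the other is $O(1)$ and at least $-1-O(\mu)$. Hence $\hat p_i\hat q_i=O(\mu+\mathbf u)$, and

$$
\frac1n\sum_i x_is_i(1+\alpha\hat p_i)(1+\alpha\hat q_i)
=\mu\left[1-(1-\sigma+O(\mathbf u))\alpha+O(\mu+\mathbf u)\alpha^2\right], \tag{11}
$$

with coefficients independent of $\alpha$. This quadratic decreases on $[0,1]$, and so does its counterpart for the exact direction. Only nonnegativity therefore limits the steps:

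$$
1/\alpha^*=\max_i\max(1,-p_i,-q_i)=1+O(\mu),
$$

$$
1/\hat\alpha^*=\max_i\max(1,-\hat p_i,-\hat q_i)=1/\alpha^*+O(\mathbf u).
$$

This proves (8). Setting $\alpha=\hat\alpha^*$ in (11) gives (9). ∎

## 5 The Augmented System

The results of [11] are stated for the following class of matrices. Under Assumption 1 it contains the matrix of (3a), both before and after its diagonal is rounded.

**Definition 1.** *A symmetric matrix is* canonical *if, up to a symmetric permutation, it equals*

$$
\begin{bmatrix}0&B&N\\ B^T&0&0\\ N^T&0&\Lambda\end{bmatrix}+O(\mu+\mathbf u), \tag{12}
$$

*where $N=O(1)$, the singular values of $B$ are $\Omega(1)$, and $\Lambda$ is diagonal with $|\Lambda_{ii}|=\Omega(\mu^{-1})$.*

We require the following of a linear equation solver.

**Condition 1.** *Applied to $Tz=d$, where $T$ is canonical with $B$ square, the solver runs to completion, and its output satisfies*

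$$
T'\hat z=d\qquad\text{for some }T'=\tilde T+O(\mathbf u). \tag{13}
$$

The bound in (13) says that $|T'_{ij}-T_{ij}|\le O(\mathbf u)(1+|T_{ij}|)$. In the terminology of [11], $T'-T$ is a *canonical error matrix*. Errors made in forming $d$ are accounted for in Theorem 5.2.

**Lemma 5.1.** *Let $T$ have the form (12) with $B$ square, and put $G=\operatorname{diag}(I,I,\Lambda^{-1})$. Then every $T'=\tilde T+O(\mathbf u)$ is nonsingular, and*

$$
G^{-1}\big((T')^{-1}-T^{-1}\big)=O(\mathbf u), \tag{14}
$$

$$
(T')^{-1}=K+O(\mu+\mathbf u),\qquad
K=\begin{bmatrix}0&B^{-T}&0\\ B^{-1}&0&0\\ 0&0&0\end{bmatrix}. \tag{15}
$$

*Proof.* We have $TG=M+O(\mu+\mathbf u)$, where

$$
M=\begin{bmatrix}0&B&0\\ B^T&0&0\\ N^T&0&I\end{bmatrix},\qquad
M^{-1}=\begin{bmatrix}0&B^{-T}&0\\ B^{-1}&0&0\\ 0&-N^TB^{-T}&I\end{bmatrix}=O(1).
$$

Since $G$ is diagonal and both $G$ and $TG$ are $O(1)$, we also have $T'G=TG+O(\mathbf u)$. By (5),

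$$
(T'G)^{-1}=(TG)^{-1}+O(\mathbf u)=M^{-1}+O(\mu+\mathbf u).
$$

The first equality is (14). Multiplying on the left by $G$ gives (15). ∎

**Theorem 5.2.** *Suppose that the program is nondegenerate and Assumption 1 holds. Let (3a) and (3b) be evaluated in floating-point arithmetic, with a solver that satisfies Condition 1. Then (7) holds, $\Delta\lambda=O(\mu)$, and $\widehat{\Delta\lambda}-\Delta\lambda=O(\mathbf u)$.*

*Proof.* Write the exact system (3a) as $Tz=d$, with $z=(\Delta\lambda,\Delta x_B,\Delta x_N)$. The three blocks of $d$ are $O(\mu)$, $O(\mu)$, and $O(1)$. Applying (15) with $\mathbf u=0$ gives $z=Kd+O(\mu)=O(\mu)$. Hence also $\Delta s=-r_c-A^T\Delta\lambda=O(\mu)$.

All terms summed in forming $d$ are $O(1)$, by (6) and because $\lambda=B^{-T}(c-s+r_c)_B=O(1)$. The stored right-hand side is therefore $d+O(\mathbf u)$. The stored matrix is canonical and has the form $\tilde T$. Condition 1 now gives $T'\hat z=d+O(\mathbf u)$ with $T'=\tilde T+O(\mathbf u)$. Using (14) and $(T'G)^{-1}=O(1)$, we obtain

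$$
G^{-1}(\hat z-z)=O(\mathbf u).
$$

Thus the errors in $\Delta\lambda$ and $\Delta x_B$ are $O(\mathbf u)$, and the error in $\Delta x_N$ is $O(\mu\mathbf u)$. In the notation of Section 4, $\hat p=p+O(\mathbf u)=O(1)$.

Finally, each of the three terms in the $i$th component of (3b) is $O(s_i)$. By (10), its computed value satisfies

$$
\widehat{\Delta s}_i/s_i=-1+\frac{\sigma\mu}{x_is_i}-\hat p_i+O(\mathbf u)=q_i+O(\mathbf u).\qquad ∎
$$

## 6 Factorization with Admissible Pivots

It remains to verify Condition 1. For a symmetric matrix $T$, let $\chi_i=\max_{j\ne i}|T_{ij}|$, with $\chi_1=0$ if $T$ has order one. A stage of the factorization selects a pivot block $E$ of order one or two and permutes it to the leading position, so that

$$
T=\begin{bmatrix}E&C^T\\ C&H\end{bmatrix}.
$$

Let $W$ be the computed value of $CE^{-1}$. The *remaining matrix* $R$ is the computed value of $H-WC^T$, evaluated in one triangle and extended by symmetry. The next stage operates on $R$. The process *breaks down* if the pivoting rule returns no pivot or a zero $1\times1$ pivot.

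After any number of stages we have a permutation $P$, a unit lower triangular matrix $L$ containing the blocks $W$, and a block diagonal matrix $D$. The blocks of $D$ are the pivots, followed by the current remaining matrix if there is one. Once the factorization is complete, $\hat z$ is obtained from $LDL^TPz=Pd$ by solving with the three factors in turn.

A system $Ey=g$ with a $2\times2$ pivot is solved, as in [11], by elimination on the off-diagonal entry:

$$
E=\begin{bmatrix}a_1&\beta\\ \beta&a_2\end{bmatrix},\quad
\ell=\frac{a_1}{\beta},\quad t=\beta-\ell a_2,\quad
y_2=\frac{g_1-\ell g_2}{t},\quad y_1=\frac{g_2-a_2y_2}{\beta}. \tag{16}
$$

The rows of $W$ may be computed by solving systems with $E$. We also allow any method that satisfies the bound used in [11],

$$
|W-CE^{-1}|\le O(\mathbf u)\,|C||E^{-1}|. \tag{17}
$$

In the next definition, $\chi_1$ and $\chi_2$ refer to the pivot columns after the permutation.

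**Definition 2.** *A $1\times1$ pivot $E$ is* admissible *if*

$$
\chi_1^2=O(|E|). \tag{18}
$$

*A $2\times2$ pivot is* admissible *if $\beta\neq0$ and*

$$
|\det E|=\Omega(\beta^2),\qquad \chi_1=O(|\beta|),\qquad
|a_1|\chi_2=O(\beta^2),\qquad |a_2|=O(\chi_2). \tag{19}
$$

*A pivoting rule is* admissible *if it selects only admissible pivots from symmetric matrices whose off-diagonal entries are $O(1)$.*

The following lemma contains the rounding error analysis. Neither $E$ nor $W$ need be bounded.

**Lemma 6.1.** *Let $T$ be symmetric with $O(1)$ off-diagonal entries, and let $E$ be a nonzero admissible pivot.*

*(a) The computed solution of $Ey=g$ satisfies $\tilde E\hat y=g$.*

*(b) The matrix $F=CE^{-1}C^T$ is $O(1)$, and*

$$
\tilde W\tilde E=C+O(\mathbf u),\qquad
\tilde W\tilde E\tilde W^T=F+O(\mathbf u),\qquad
R=\tilde H-F+O(\mathbf u). \tag{20}
$$

*Proof.* (a) The $1\times1$ case is a single division. In the $2\times2$ case, (19) shows that the exact quantities in (16) satisfy $\ell a_2=O(|\beta|)$ and $|t|=|\det E|/|\beta|=\Omega(|\beta|)$. The computed value of $t$ therefore has the form $\tilde t$ and is nonzero. The last two formulas of (16) give

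$$
\tilde\ell g_2+\tilde t\,\hat y_2=g_1,\qquad \tilde\beta\hat y_1+\tilde a_2\hat y_2=g_2 .
$$

Substitute the second equation into the first. The coefficient of $\hat y_1$ becomes $\tilde\ell\tilde\beta=\tilde a_1$, and that of $\hat y_2$ becomes $\tilde\ell\tilde a_2+\tilde t=\beta+O(\mathbf u|\beta|)$. This proves (a).

(b) Define a positive diagonal matrix, according to the order of $E$, by

$$
\Gamma=|E|^{1/2}\qquad\text{or}\qquad
\Gamma=\operatorname{diag}\big(|\beta|/\sqrt{\chi_2},\ \sqrt{\chi_2}\big).
$$

Put $E_0=\Gamma^{-1}E\Gamma^{-1}$, $C_0=C\Gamma^{-1}$, and $W_0=W\Gamma$. Then

$$
E_0,\ E_0^{-1},\ C_0=O(1). \tag{21}
$$

For a $1\times1$ pivot, this follows from $E_0=\pm1$ and (18). For a $2\times2$ pivot it follows from (19), since

$$
E_0=\begin{bmatrix}a_1\chi_2/\beta^2&\pm1\\ \pm1&a_2/\chi_2\end{bmatrix},\qquad
\det E_0=\frac{\det E}{\beta^2},
$$

and the entries in the two columns of $C_0$ are bounded by $\chi_1\sqrt{\chi_2}/|\beta|$ and $\sqrt{\chi_2}$.

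Entrywise relative errors are unaffected by diagonal scaling. By (a), each row $w$ of $W_0$ thus satisfies $w\tilde E_0=v$, where $v$ is the corresponding row of $C_0$. If (17) is used instead, it holds equally for $W_0,C_0,E_0$. In either case, (21) and (5) give

$$
W_0=C_0E_0^{-1}+O(\mathbf u)=O(1).
$$

The scaling cancels in each of the following products:

$$
\begin{aligned}
F&=C_0E_0^{-1}C_0^T=O(1), &\qquad \tilde W\tilde E\tilde W^T&=\tilde W_0\tilde E_0\tilde W_0^T=F+O(\mathbf u),\\
|W||C|^T&=|W_0||C_0|^T=O(1), & WC^T&=W_0C_0^T=F+O(\mathbf u).
\end{aligned}
$$

The rounding error in evaluating $H-WC^T$ is at most $O(\mathbf u)(|H|+|W||C|^T)$. Since $H$ and $F$ are symmetric, the estimate for $R$ follows in both triangles.

Only the first estimate in (20) is left. For a $1\times1$ pivot, $\tilde W\tilde E=\tilde C=C+O(\mathbf u)$. For a $2\times2$ pivot, $|\beta|\le\chi_2=O(1)$ implies $\Gamma=O(1)$, so

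$$
\tilde W\tilde E=\tilde W_0\tilde E_0\Gamma=(C_0+O(\mathbf u))\Gamma=C+O(\mathbf u).\qquad ∎
$$

Because (20) allows arbitrary relative perturbations of size $O(\mathbf u)$ in the factors, the substitutions need no separate analysis.

**Theorem 6.2.** *Let an admissible rule be applied to a symmetric matrix $T$ with $O(1)$ off-diagonal entries and arbitrary diagonal. After any number of completed stages, the remaining matrix has $O(1)$ off-diagonal entries, and*

$$
\tilde L\tilde D\tilde L^T=P\tilde TP^T+O(\mathbf u). \tag{22}
$$

*If there is no breakdown, the computed solution of $Tz=d$ satisfies (13).*

*Proof.* Label the indices so that $P=I$, and use induction on the number of stages. With no stages, $L=I$ and $D=T$, so the claims about the partial factorization are immediate.

Otherwise, apply Lemma 6.1 to the first stage. Since $F=O(1)$, the off-diagonal entries of $R$ are $O(1)$, and the inductive hypothesis applies to $R$. Its factors $L_2,D_2$ satisfy

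$$
\tilde L_2\tilde D_2\tilde L_2^T=\tilde R+O(\mathbf u)=\tilde H-F+O(\mathbf u).
$$

We have $L=\begin{bmatrix}I&0\\ W&L_2\end{bmatrix}$ and $D=\operatorname{diag}(E,D_2)$. Absorbing the perturbations of $I$ into those of $E$ and using (20), we find

$$
\tilde L\tilde D\tilde L^T=
\begin{bmatrix}\tilde E&\tilde E\tilde W^T\\ \tilde W\tilde E&\tilde W\tilde E\tilde W^T+\tilde L_2\tilde D_2\tilde L_2^T\end{bmatrix}
=\begin{bmatrix}\tilde E&C^T\\ C&\tilde H\end{bmatrix}+O(\mathbf u).
$$

This is (22). The number of stages is at most the order of $T$, so the constants remain independent of $\mathbf u$ and of the diagonal.

For a complete factorization, Lemma 6.1(a) and the bound for triangular substitution give $\tilde L\tilde D\tilde L^TP\hat z=Pd$. Now (13) follows from (22). ∎

**Corollary 6.3.** *Let an admissible rule be applied to a canonical matrix with $B$ square. Then every remaining matrix $R$ is nonsingular, and $R^{-1}$ differs by $O(\mu+\mathbf u)$ from the corresponding principal submatrix of $K$ in (15). No zero pivot is selected.*

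*Proof.* Canonical matrices have $O(1)$ off-diagonal entries. By (22), Lemma 5.1 applies to $T'=P^TLDL^TP$. Hence $D$ and its last block $R$ are nonsingular. The last diagonal block of $L$ is the identity, so $R^{-1}$ is the trailing block of $(LDL^T)^{-1}$, and (15) gives the estimate. By (18), a zero pivot would require a zero column in $R$. ∎

To establish Condition 1 for a rule, we now need only check that the rule is admissible and that it returns a pivot.

## 7 The Bunch-Kaufman and Bunch-Parlett Factorizations

Fix $\delta\in(0,1)$. The Bunch-Kaufman rule [2] takes $T_{11}$ as the pivot if $|T_{11}|\ge\delta\chi_1$. Otherwise it finds $r\neq1$ with $|T_{r1}|=\chi_1$ and takes the first available choice from this list:

1. $T_{11}$, if $|T_{11}|\chi_r\ge\delta\chi_1^2$;
2. $T_{rr}$, if $|T_{rr}|\ge\delta\chi_r$;
3. the $2\times2$ block with indices $1$ and $r$.

The Bunch-Parlett rule [3] takes a diagonal entry of largest magnitude if that magnitude is at least $\delta\max_i\chi_i$. Otherwise it takes the $2\times2$ block containing an off-diagonal entry of largest magnitude.

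**Theorem 7.1.** *Both rules are admissible, and the resulting solvers satisfy Condition 1.*

*Proof.* When all $\chi_i$ are $O(1)$, each of the tests for a $1\times1$ pivot implies (18). A $2\times2$ pivot chosen by either rule satisfies

$$
\chi_1=|\beta|>0,\qquad |a_1|\chi_2<\delta\beta^2,\qquad |a_2|<\delta\chi_2 .
$$

For Bunch-Kaufman, the last two inequalities are the failures of tests 1 and 2. For Bunch-Parlett, they hold because $\chi_2=|\beta|$ and $|a_1|,|a_2|<\delta|\beta|$. They imply $|a_1a_2|\le\delta^2\beta^2$, so $|\det E|=\Omega(\beta^2)$, and (19) holds.

Both rules always return a pivot. Condition 1 therefore follows from Theorem 6.2 and Corollary 6.3. ∎

## 8 The Sparse Bunch-Parlett Factorization

The rule of Fourer and Mehrotra [7], as modified in [11], accepts a diagonal entry $T_{ii}$ if

$$
|T_{ii}|\ge\delta\chi_i/2. \tag{23}
$$

It tries a $2\times2$ block only after one of the block's diagonal entries, which we call $a_1$, has failed (23). The block is accepted if it is nonsingular and $|E^{-1}|(\chi_1,\chi_2)^T\le(1/\delta,1/\delta)^T$. With $\eta=|\det E|>0$, this test reads

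$$
|a_2|\chi_1+|\beta|\chi_2\le\eta/\delta,\qquad
|\beta|\chi_1+|a_1|\chi_2\le\eta/\delta. \tag{24}
$$

Candidates are tried until one is accepted or all are exhausted. Their order is determined by estimates of fill-in and plays no part in the proof.

**Theorem 8.1.** *For each fixed $\delta\in(0,1)$, this rule is admissible, and the resulting solver satisfies Condition 1.*

*Proof.* When $\chi_i=O(1)$, (23) implies (18). For an accepted $2\times2$ pivot, the failure of (23) and the first inequality in (24) give

$$
|a_1a_2|\le\tfrac12\delta\chi_1|a_2|\le\eta/2.
$$

Since $\eta=|a_1a_2-\beta^2|$, it follows that $\eta/2\le\beta^2\le3\eta/2$. Each of the four products on the left in (24) is therefore at most $2\beta^2/\delta$. In particular,

$$
\chi_1\le\frac{2|\beta|}{\delta},\qquad
|a_1|\chi_2\le\frac{2\beta^2}{\delta},\qquad
|a_2|\le\frac{2\beta^2}{\delta\chi_1}\le\frac{2\chi_2}{\delta}.
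$$

This proves (19), so the rule is admissible.

We must also show that a pivot is found when $T$ is canonical with $B$ square. Suppose that every diagonal entry of a remaining matrix $R$ fails (23). Then $R=O(1)$, because its off-diagonal entries are $O(1)$. Let $J$ be diagonal, with entries $+1$ at the indices of $R$ that come from the first block of (12) and $-1$ at the others. Corollary 6.3 and the zero pattern of $K$ give

$$
JR^{-1}+R^{-1}J=O(\mu+\mathbf u).
$$

Multiplying on both sides by $R$ gives $RJ+JR=O(\mu+\mathbf u)$, so the diagonal of $R$ is $O(\mu+\mathbf u)$.

Since $R^{-1}=O(1)$, an entry $\beta$ of $R$ of largest magnitude has $|\beta|=\Omega(1)$ and lies off the diagonal. For the block containing it, $\chi_1=\chi_2=|\beta|$. Both left-hand sides in (24), and $\eta$ itself, then equal $\beta^2(1+O(\mu+\mathbf u))$. This block passes the test because $\delta<1$. Condition 1 now follows from Theorem 6.2 and Corollary 6.3. ∎

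## 9 The Nondegenerate and Degenerate Cases

We can now state Wright's theorem in full.

**Theorem 9.1.** *Fix $\delta\in(0,1)$, and use the solver of Section 6 with any of the three rules of Sections 7 and 8. The following hold for all sufficiently small $\mu$ and $\mathbf u$.*

*(a) If $T$ is canonical with $B$ square, the solver does not break down on $Tz=d$, and its output satisfies $T'\hat z=d$ with $|T'_{ij}-T_{ij}|\le O(\mathbf u)(1+|T_{ij}|)$.*

*(b) If the program is nondegenerate and Assumption 1 holds, then $(\Delta\lambda,\Delta x,\Delta s)=O(\mu)$. In the direction computed from (3a) and (3b), the errors in $\Delta\lambda$, $\Delta x_B$, and $\Delta s_N$ are $O(\mathbf u)$, and the errors in $\Delta x_N$ and $\Delta s_B$ are $O(\mu\mathbf u)$.*

*(c) If, in addition to the hypotheses of (b), $\sigma\in[0,1/2]$, then $1-\alpha^*=O(\mu)$ and $\hat\alpha^*=\alpha^*+O(\mathbf u)$. A step of length $\hat\alpha^*$ along the computed direction reduces the duality measure to $\sigma\mu+O(\mu(\mu+\mathbf u))$.*

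*Proof.* Part (a) is Theorems 7.1 and 8.1. Part (b) then follows from Theorem 5.2 and (6), and part (c) from Theorem 4.1. ∎

As in [11], the constants absorb element growth, which can be exponential in the dimension for the Bunch-Kaufman rule [4].

Theorem 6.2 does not involve $B$. The backward error bound in (a) therefore also holds for degenerate programs under Assumption 1, provided that the factorization does not break down; compare [12, Section 6]. What fails when $B$ is not square is Lemma 5.1, since $M$ is then singular. We make no claim about the accuracy of the steps in that case, which is discussed in [11, Sections 9 and 10].
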